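# Maximally Self-similar Function Networks of High Redundancy on the Torus Are Orientation Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Clippingdale and Wilson proposed that a population of receptive fields should resemble its own transformed copies as closely as possible, and simulated populations of Gaussians. We determine the best populations exactly, with no parametric form assumed, for uniformly random translations of a torus of any dimension. The fields are band-limited functions of zero mean and unit norm which together give each frequency the same integer power M. This covers all unit-norm tight frames of redundancy M/2. If M exceeds a large absolute constant, independent of dimension and bandwidth, the maximally self-similar networks are precisely the columnar ones: each unit responds to a single orientation, the units of one orientation share a single profile, and their positions are equally spaced. The minimum error is explicit.*

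*For every M ≥ 2, columnar networks are optimal to within a factor (2 + 8/M)², although exact optimality can fail at M = 2. For M ≥ 3 they are locally attracting, in a probabilistic sense, under the self-similar Kohonen rule supplemented by gain control at each frequency.*

**Keywords**—Self-similarity, Function networks, Orientation selectivity, Weight sharing, Tight frames, Sumsets.

## 1. INTRODUCTION: RECEPTIVE FIELDS FROM SYMMETRY

Attempts to deduce the design of a sensory system from the transformations of its input go back to Pitts and McCulloch (1947). The orientation columns described by Hubel and Wiesel (1962) are a natural test of any such attempt. Clippingdale and Wilson (1996) offered a precise principle: a network should be *self-similar*, so that a typical motion carries each unit close to some other unit. For networks of points they observed lattices and foveae. They also introduced the notion of a maximally self-similar set of basis functions, on whose outputs motions act as nearly as possible by permutations. To keep the computation manageable they restricted the functions to circular Gaussians, which leaves open what receptive fields the principle itself would select.

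For translations, two candidates suggest themselves:

1. A mosaic of copies of one localised, unoriented field, placed on a lattice like those formed by the point networks.
2. A family of separate channels, each sensitive to displacement along one direction only.

We prove that on a torus, under uniform translations, the second is exactly optimal among networks which cover a frequency band evenly and with sufficiently high redundancy, and that there are no other optima. Orientation selectivity, weight sharing and equal spacing are all conclusions of the theorem.

Several earlier results bear on the question. Simoncelli et al. (1992) characterised filter banks whose shifted outputs can be recovered by linear interpolation. Pacini et al. (2024) showed that pointwise nonlinearities essentially require a compact group to act by permutations or signed permutations, which a connected group can do in finite dimensions only trivially. It is therefore natural to ask how nearly a translation can be made a permutation. Fourier features have been proved to arise from invariance under a finite group (Marchetti et al., 2024) and from margin maximisation in modular addition (Morwani et al., 2024). Sengupta et al. (2018) obtained fields which tile a symmetric manifold from a similarity-matching objective. Other models which produce oriented or convolutional filters include those of Li and Atick (1994), Kohonen (1996) and Ingrosso and Goldt (2022). These works use different criteria, and we know of no previous determination of the maximally self-similar function networks.

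Section 2 defines the problem. Section 3 states the main theorem and proves a bound valid at every redundancy, and Section 4 treats the learning rule. The main theorem is proved in the Appendix. Its use of sumset inequalities to control the large values of a trigonometric sum is an idea taken from additive number theory (Freiman, 1973; Yudin, 1973; Halász, 1977; Besser, 1999).

## 2. NETWORK STRUCTURE AND MEASURE OF SELF-SIMILARITY

The visual field is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge1$, with uniform probability measure $\mu$. Write $e(t)=\exp(2\pi\sqrt{-1}\,t)$. A *band* is a set of frequencies

$$\Omega=\{hb:\ b\in\mathcal B,\ 1\le h\le m_b\},\tag{1}$$

where $\mathcal B$ is a finite non-empty set of primitive integer vectors, no two parallel, and the $m_b$ are positive integers. We call $b$ an *orientation* and $hb$ its $h$th *harmonic*. For example, the non-zero integer points of a ball about the origin form a set $\Omega\cup-\Omega$.

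Let $H$ be the space of real functions

$$f(x)=\sqrt2\,\operatorname{Re}\sum_{k\in\Omega}z(k)e(k\cdot x),\qquad \|f\|^2=\sum_{k\in\Omega}|z(k)|^2 .$$

The translation $T_\theta f(x)=f(x+\theta)$ multiplies $z(k)$ by $e(k\cdot\theta)$. Constant functions are omitted because motion does not affect them.

A *network* is a list $X=(f_1,\dots,f_N)$ of elements of $H$ of norm one, called *units*. The coefficients of $f_i$ are $z_i(k)$, and we put $a_i(k)=|z_i(k)|$ and $p_i(k)=a_i(k)^2$. For uniform translations, the error measure of Clippingdale and Wilson (1996, eqn (12)) is

$$\varepsilon(X)=\sum_{i=1}^N\varepsilon_i,\qquad \varepsilon_i=\int\min_j\|T_\theta f_i-f_j\|^2\,d\mu(\theta).\tag{2}$$

For a white input signal, this is the mean square error in predicting each output after a motion by copying one output from before it.

A network could make (2) small by ignoring most of the signal. To exclude this, we call $X$ *balanced with power $M$* if

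$$\sum_{i=1}^Np_i(k)=M\qquad\text{for every }k\in\Omega.\tag{3}$$

Throughout, $M\ge2$ is an integer. A balanced network has $N=M|\Omega|$ units, so its redundancy $N/\dim H$ is $M/2$.

Every unit-norm tight frame of that redundancy is balanced. To see this, apply its defining identity $\sum_i\langle s,f_i\rangle^2=(M/2)\|s\|^2$ to the sine and cosine of frequency $k$.

## 3. OPTIMAL NETWORKS

### 3.1. Columnar Networks

For each orientation $b$, put $n_b=Mm_b$ and choose arbitrary phases $\varphi_{b,h}$. The *column* of orientation $b$ consists of the units

$$f_{b,s}(x)=\psi_b\!\left(b\cdot x+\frac{s}{n_b}\right),\quad s\in\mathbb Z/n_b\mathbb Z,\qquad \psi_b(u)=\sqrt{\frac2{m_b}}\sum_{h=1}^{m_b}\cos(2\pi hu+\varphi_{b,h}).\tag{4}$$

A network is *columnar* if, up to relabelling, it consists of one column for each $b\in\mathcal B$. The splitting of $H$ by orientation is the one underlying the Radon transform on the torus (Strichartz, 1982).

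Columnar networks are balanced. For $M\ge3$ they are tight frames, because the integers $\pm1,\dots,\pm m_b$ are then distinct modulo $n_b$.

Let $\nu_b(\theta)$ be the integer nearest to $n_b\,b\cdot\theta$, taken modulo $n_b$. The *cyclic matching* assigns $T_\theta f_{b,s}$ to $f_{b,s+\nu_b(\theta)}$, and is a permutation of the units. The remaining offset $u$ is uniform on $[-1/2n_b,\,1/2n_b]$, and the inner product of the matched functions is

$$\kappa_b(u)=\frac1{m_b}\sum_{h=1}^{m_b}\cos2\pi hu.\tag{5}$$

Averaging over $u$ shows that every columnar network has error at most

$$\varepsilon^*=2M\sum_{b\in\mathcal B}\sum_{h=1}^{m_b}\lambda\!\left(\frac h{Mm_b}\right),\qquad\text{where }\ \lambda(t)=1-\frac{\sin\pi t}{\pi t}.\tag{6}$$

### 3.2. Optimality at High Redundancy

Let $\omega_i=1-\max_b\sum_hp_i(hb)$ be the energy of unit $i$ outside its preferred orientation.

**THEOREM 1.** *There is an absolute constant $M_0$ such that, for every dimension $d$, every band $\Omega$ and every integer $M\ge M_0$, each balanced network of power $M$ satisfies*

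$$\varepsilon(X)\ \ge\ \varepsilon^*+\frac1{M^2}\sum_{i=1}^N\omega_i.\tag{7}$$

*Moreover, $\varepsilon(X)=\varepsilon^*$ if and only if $X$ is columnar.*

The threshold does not depend on the band. The theorem therefore applies at a fixed redundancy to signal spaces of arbitrarily large dimension.

Orientation selectivity also survives approximate optimisation. Since $\varepsilon^*\le N\pi^2/3M^2$, a network covered by the theorem with error at most $(1+\xi)\varepsilon^*$ has $N^{-1}\sum_i\omega_i\le\pi^2\xi/3$.

The proof also gives the sharp trade-off between redundancy and error when the band is left free.

**COROLLARY.** *Let $M\ge M_0$. In any dimension and band, any network with $\sum_ip_i(k)\le M$ for all $k$ satisfies*

$$\frac{\varepsilon(X)}N\ \ge\ 2\int_0^1\lambda(s/M)\,ds,\tag{8}$$

*and the right side cannot be increased.*

### 3.3. A Bound for Every Redundancy

Here and in the Appendix we use the theorem of Macbeath (1953) and Kneser (1956): for non-empty compact sets $A,B\subset\mathbb T^d$,

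$$\mu(A+B)\ge\min\{1,\ \mu(A)+\mu(B)\}.\tag{9}$$

**THEOREM 2.** *For every $M\ge2$, each balanced network has $\varepsilon(X)\ge2N\lambda(1/(2M+8))$. Consequently the error of a columnar network is at most $(2+8/M)^2$ times the minimum over balanced networks.*

*Proof.* Fix $i$ and $j$. Put $c(\theta)=\langle T_\theta f_i,f_j\rangle$ and $A_r=\{\theta:\arccos|c(\theta)|\le r\}$.

The angle between lines is a metric preserved by every $T_\theta$. Hence, for odd $q$, the alternating sum $A_r-A_r+\dots+A_r$ of $q$ terms lies in $A_{qr}$. The function $c$ has mean zero, so it vanishes somewhere and $\mu(A_s)<1$ for $s<\pi/2$. By (9), $\mu(A_s)\ge(s/r-2)\mu(A_r)$ for all such $s$, and so

$$\int c^2\,d\mu=\int_0^{\pi/2}\mu(A_s)\sin2s\,ds\ \ge\ \left(\frac\pi{4r}-2\right)\mu(A_r).$$

The left side equals $\frac12\sum_kp_i(k)p_j(k)$, whose sum over $j$ is $M/2$.

Put $r_1=\pi/(2M+8)$. For $r\le r_1$, the probability that $T_\theta f_i$ is within angle $r$ of some $\pm f_j$ is therefore at most $2Mr/(\pi-8r)\le r/r_1$. It follows that

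$$\varepsilon_i\ge \frac2{r_1}\int_0^{r_1}(1-\cos r)\,dr=2\lambda\!\left(\frac1{2M+8}\right).$$

The last assertion holds because $\varepsilon^*\le2N\lambda(1/M)$ and $\lambda(t)/t^2$ decreases on $(0,1]$. □

### 3.4. Discussion

3.4.1. *The Receptive Fields.* In one dimension, Theorem 1 says that the optimal network is a convolutional layer: $N$ equally spaced copies of one filter. In two dimensions there is one such layer for each orientation. Zero phases in (4) give an even, bar-like profile, and phases of $\pi/2$ give an odd, edge-like one. The criterion cannot choose between these, since changing the phase of one frequency in all units is an isometry commuting with translations.

3.4.2. *Why Orientation Pays.* Informally, the translates of an unoriented field fill a $d$-dimensional surface, and sampling it with redundancy of order $M$ leaves a squared error of order $M^{-2/d}$. The translates of a unit in (4) fill only a closed curve, and the error is of order $M^{-2}$ in every dimension. This comparison does not identify the optimum, since many non-columnar networks also have error of order $M^{-2}$. The Appendix has to exclude all of them.

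3.4.3. *Some Redundancy Is Necessary.* Take $M=2$ and $\Omega=\{(1,0),(0,1),(1,1),(1,-1)\}$. A columnar network consists of four antipodal pairs, and its mean best inner product is $2/\pi<0.64$.

Now take the function with all $z(k)=1/2$, and its eight translates by $(s/2,t/4)$ with $s,t$ integers. This network is balanced, and its mean best inner product is at least

$$\frac14\left(\frac2\pi+\frac{2\sqrt2}\pi+\frac{8\sqrt2}{\pi^2}\right)>0.67.$$

Thus a mosaic can beat the columns at critical sampling.

## 4. COLUMNAR NETWORKS UNDER THE LEARNING RULE

At each iteration, draw an independent uniform $\theta$ and assign every $T_\theta f_i$ to the nearest unit. The rule of Clippingdale and Wilson, with learning parameter $0<\alpha<1$, is

$$f_j\ \leftarrow\ f_j+\alpha\sum_{i\text{ assigned to }j}(T_\theta f_i-f_j).\tag{10}$$

This averaging attenuates the harmonics unequally. We therefore add a *gain control*: after (10), the coefficients at each frequency are multiplied by a common positive factor which restores (3). A frequency with no power is left alone. Individual units are not renormalised.

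**THEOREM 3.** *Fix a band, an integer $M\ge3$ and $0<\alpha<1$. There is a constant $C$, depending on these, with the following property. If the initial weights are within distance $\delta$ of a columnar network, then with probability at least $1-C\delta$ their distance from the set of columnar networks tends to zero exponentially under (10) with gain control.*

*Proof.* As in Lemma 2 of Clippingdale and Wilson (1996), we show that a bijective matching contracts and that departures from it have summable probabilities. We may assume that $\delta$ is small.

The function $\kappa_b$ has negative derivative on $(0,1/2m_b)$, and $\kappa_b(u)\ge\cos(\pi/M)\ge1/2$ for $|u|\le1/2n_b$. For $1/2m_b\le u\le1/2$,

$$\kappa_b(u)=\frac1{2m_b}\left(\frac{\sin(2m_b+1)\pi u}{\sin\pi u}-1\right)\le\frac{m_b-1}{2m_b}<\frac12 .$$

Different columns are orthogonal. In a columnar network the nearest-unit matching is therefore the cyclic one, with a margin at least a constant times $1/2n_b-|u|$. So at distance $\xi$ from a columnar network labelled as in (4), the two matchings differ with probability at most $C\xi$.

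Consider now the auxiliary process which always uses the cyclic matching. Expand

$$z_{b,s}(k)=\sum_{l\bmod n_b}\zeta(b,k,l)\,e(ls/n_b),$$

and call the coefficients $\zeta(b,hb,h)$ *principal*. There is one at each frequency. The network has the form (4) exactly when these have modulus $m_b^{-1/2}$ and all others vanish. Step (10) multiplies $\zeta(b,k,l)$ by

$$1-\alpha+\alpha\,e\big(k\cdot\theta-l\nu_b(\theta)/n_b\big).\tag{11}$$

Put $A_0=\alpha^2+(1-\alpha)^2$. For a principal coefficient, the squared modulus of (11) is always at least

$$A_1=A_0+2\alpha(1-\alpha)\cos(\pi/M)>A_0 .$$

For any other coefficient, the exponential in (11) has mean zero, because a suitable shift $\theta\mapsto\theta+\theta_0$ multiplies it by a constant other than 1. If $k\notin\mathbb Zb$, take $b\cdot\theta_0=0$ and $k\cdot\theta_0\notin\mathbb Z$. Otherwise take $b\cdot\theta_0=1/n_b$. The mean squared modulus of (11) is then $A_0$.

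Divide each non-principal coefficient by the principal one at the same frequency, and let $Z_t$ be the Euclidean norm of the resulting vector at iteration $t$. Gain control does not change $Z_t$, so

$$\mathbb E Z_t^2\le C\delta^2(A_0/A_1)^t .$$

After gain control, $\sum_{b,l}n_b|\zeta(b,k,l)|^2=M$ for each $k$, so the distance to the networks (4) is at most $CZ_t$. By the Borel–Cantelli lemma, this distance almost surely decays exponentially.

Finally, drive the true and auxiliary processes with the same translations. The probability that they ever separate is at most $C\delta\sum_{t\ge0}(A_0/A_1)^{t/2}$. □

## 5. CONCLUSIONS: WHAT TRANSLATIONS SELECT

For balanced, highly redundant networks on a torus, self-similarity under uniform translations determines the architecture completely, apart from one free phase at each frequency. The criterion is the one which produced lattices of points. Applied to unrestricted functions in the band, it produces oriented fields, shared profiles and equal spacing together.

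The scope of the result is limited in several ways. A column here is a class of units with a common orientation, and nothing is asserted about their placement in cortex. The optimal fields run right around the torus. Transformations which combine translation with rotation or dilation are not covered. Theorem 3 is local, and does not show that columns develop from random initial weights.

## APPENDIX: PROOF OF OPTIMALITY AND UNIQUENESS AT HIGH REDUNDANCY

We divide the network into clusters of units which predict one another. Lemmas 1 and 2 show that a cluster lies close to the translates of a single function. Lemma 3 shows that it uses essentially the multiples of a single frequency. Lemmas 4 and 5 turn this approximate description into a lower bound with no error term, and Lemma 6 compares that bound with the cluster's share of $\varepsilon^*$.

### Preliminaries

The letter $C$ now denotes absolute constants, independent of $d$, $\Omega$, $M$ and $X$. We take $M$ large in terms of these finitely many constants.

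Since $\lambda(t)=\int_0^1(1-\cos\pi tu)\,du$, the function $\lambda$ is increasing and convex on $[0,1/2]$, with $\lambda(0)=0$ and

$$\lambda(t)\le\frac{\pi^2t^2}6,\qquad\lambda'(t)\le\frac{\pi^2t}3,\qquad\lambda(t)\ge1.6\,t^2\ \text{ for small }t.\tag{A.1}$$

Besides (9), we use two classical facts.

**(F)** A finite non-empty set $\Gamma\subset\mathbb Z^d$ has $|\Gamma+\Gamma|\ge2|\Gamma|-1$. If $|\Gamma+\Gamma|\le3|\Gamma|-4$, then $\Gamma$ lies in an arithmetic progression in $\mathbb Z^d$ with at most $|\Gamma+\Gamma|-|\Gamma|+1$ terms. This is Freiman's $3k-4$ theorem, together with his bound $|\Gamma+\Gamma|\ge3|\Gamma|-3$ for non-collinear sets (Freiman, 1973).

**(R)** Suppose that a positive measure on $\mathbb R/\mathbb Z$ has mass $s$ and density at most $1/h$, where $h>0$. Then its first Fourier coefficient has modulus at most $s(1-\lambda(hs))$. Equality holds only when the density is $1/h$ on an arc and zero elsewhere. This follows by placing the mass where the relevant cosine is largest.

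*Orbit distance.* Put

$$D(f,g)=\min_\theta\|T_\theta f-g\|,\qquad B_f(r)=\{\theta:\|T_\theta f-f\|\le r\}.$$

Then $D$ is a pseudometric, and because translations are commuting isometries,

$$B_f(r)+B_f(r')\subset B_f(r+r'),\qquad B_f(r)\subset B_g\big(r+2D(f,g)\big).\tag{A.2}$$

Writing $\Delta_{ij}=\|a_i-a_j\|_2$, we also have

$$\Delta_{ij}\le D(f_i,f_j),\qquad\sum_k|p_i(k)-p_j(k)|\le2\Delta_{ij}.\tag{A.3}$$

*Clusters.* Set $\tau=50/M^2$ and $\sigma=\sqrt{2\tau}=10/M$. Call unit $i$ *good* if $\varepsilon_i\le\tau$, and *bad* otherwise.

For good $i$, let $E_{ij}$ be the set of $\theta$ for which $f_j$ is the unit nearest to $T_\theta f_i$ and $\|T_\theta f_i-f_j\|\le\sigma$. Ties go to the least index. For bad $i$, let every $E_{ij}$ be empty. Define

$$\mu_{ij}=\mu(E_{ij}),\qquad r_i=1-\sum_j\mu_{ij},\qquad c_{ij}=\int_{E_{ij}}\|T_\theta f_i-f_j\|^2\,d\mu .$$

Markov's inequality gives $r_i\le1/2$ for good $i$. For all $i$ and $j$,

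$$\varepsilon_i\ge\sum_jc_{ij}+\tau r_i,\qquad E_{ij}-E_{ij}\subset B_{f_i}(2\sigma).\tag{A.4}$$

Join $i$ and $j$ by an edge if $\mu_{ij}>0$ or $\mu_{ji}>0$. A *cluster* is a connected component of this graph. Every edge has a good endpoint and has $D$-length at most $\sigma$. In particular, a cluster with no good unit is a single bad unit.

### The shape of a cluster

**LEMMA 1.** *Let $f\in H$ have norm one, and suppose that $L\ge1$ units lie within orbit distance $1/4$ of $f$. Then $\mu(B_f(r))\le8rM/L$ for $0<r\le1/2$.*

*Proof.* Let $\bar p$ be the mean of the $p_j$ over these units, so that $\bar p(k)\le M/L$. For $\theta\in B_f(1/2)$, (A.2) gives $\|T_\theta f_j-f_j\|\le1$ for each of them. Hence $\sum_k\bar p(k)\cos(2\pi k\cdot\theta)\ge1/2$. The mean square of this sum is $\frac12\sum_k\bar p(k)^2\le M/2L$, so

$$\mu(B_f(1/2))\le2M/L.$$

Also $\mu(B_f(1/2))<1$, because $\|T_\theta f-f\|^2$ has mean 2. Therefore (9) and (A.2) give $\lfloor1/2r\rfloor\,\mu(B_f(r))\le2M/L$. Finally, $\lfloor1/2r\rfloor\ge1/4r$. □

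**LEMMA 2.** *If $f$ is a good unit, every unit in its cluster is within orbit distance $\delta=1605\sigma$ of $f$.*

*Proof.* For a good unit $g$, let $L_1(g)$ and $L_2(g)$ count the units within orbit distances $\sigma$ and $1/4$ of $g$. One of the sets $E_{ij}$ belonging to $g=f_i$ has measure at least $1/2L_1(g)$. By (A.4) and Lemma 1,

$$\frac1{2L_1(g)}\le\mu(B_g(2\sigma))\le\frac{160}{L_2(g)},\qquad\text{so}\quad L_2(g)\le320L_1(g).\tag{A.5}$$

Suppose that a path from $f$ reaches orbit distance greater than $\delta$. For each $s=1,\dots,321$, some edge of the path crosses distance $5s\sigma$ from $f$. Let $g_s$ be a good endpoint of that edge, so that $|D(f,g_s)-5s\sigma|\le\sigma$.

The $\sigma$-neighbourhoods of the $g_s$ are disjoint. For large $M$ they all lie within orbit distance $1/4$ of each $g_s$. The $g_s$ with least $L_1$ then has $L_2\ge321L_1$, contrary to (A.5). □

For Lemmas 3–6, fix a cluster $\mathcal C$ of $n$ units containing a good unit $f$. The indices $i,j$ range over $\mathcal C$. By Lemma 2 and (A.3), $\Delta_{ij}\le C/M$.

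**LEMMA 3.** *There is a vector $v=qb$, with $b\in\mathcal B$ and $q$ a positive integer, such that:*

*(i) each unit of $\mathcal C$ has energy at most $1/100$ outside $\mathbb Zv$;*

*(ii) each $E_{ij}$ lies in a strip $\{\theta:v\cdot\theta\in I_{ij}\}$, where $I_{ij}$ is an arc of length $\eta\le C/n$, possibly the whole circle.*

*Proof.* Put $\rho=2\sigma+2\delta$, $B=B_f(\rho)$ and $B'=B_f(2\rho)$. By (A.2) and (A.4), $B$ contains every $E_{ij}-E_{ij}$. Since $f$ is good, one of its sets $E_{ij}$ has measure at least $1/2n$. Together with Lemma 1, this gives

$$\mu(B)\ge\frac1{2n},\qquad\mu(B')\le\frac Cn.\tag{A.6}$$

For $k\in\mathbb Z^d$ define $|k|_*=\max_{\theta\in B}|1-e(k\cdot\theta)|$. This function is even and subadditive. For $\theta,\theta'\in B$,

$$|1-e(k\cdot\theta)|\le|1-e(k\cdot\theta')|+|1-e(k\cdot(\theta+\theta'))|.$$

Squaring and integrating over $\theta'\in B$ yields

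$$\mu(B)\,|k|_*^2\le4\int_{B'}|1-e(k\cdot\theta)|^2\,d\mu .$$

Multiply by $p_j(k)$ and sum over $k$. On $B'$ we have $\|T_\theta f_j-f_j\|\le3\rho$, so (A.6) gives

$$\sum_kp_j(k)|k|_*^2\le C/M^2 .$$

Consequently there is an absolute constant $C_1$ such that every unit of $\mathcal C$ has energy at least $0.99$ on $\Gamma_0$, where

$$\Gamma_t=\{k\in\mathbb Z^d:|k|_*\le2^tC_1/M\},\qquad\gamma_t=|\Gamma_t|-1.$$

Each frequency carries power at most $M$, and $\Gamma_0$ is symmetric and contains 0. Hence

$$\gamma_0\ge\max\{2,\ n/M\}.\tag{A.7}$$

Let $t^*$ be the largest integer with $2^{t^*}C_1\le M$. If $k\in\Gamma_{t^*}$, then $\cos(2\pi k\cdot\theta)\ge1/2$ on $B$. The $k$th Fourier coefficient of the indicator of $B$ thus has modulus at least $\mu(B)/2$. Parseval's identity gives $\gamma_{t^*}\le4/\mu(B)\le8n$.

Since $\Gamma_t+\Gamma_t\subset\Gamma_{t+1}$, fact (F) shows that the ratios $\gamma_{t+1}/2\gamma_t$, for $0\le t<t^*$, are all at least 1. Their product is at most $8M/2^{t^*}\le16C_1$. Only boundedly many of them can exceed $5/4$. For large $M$ we may therefore choose $t<t^*$ with

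$$1\le t\le C,\qquad\gamma_{t+1}\le\tfrac52\gamma_t .$$

Write $\Gamma=\Gamma_t$ and $\gamma=\gamma_t$. Then $\gamma$ is even and at least 4, and

$$|\Gamma+\Gamma|\le\tfrac52\gamma+1\le3|\Gamma|-4 .$$

By (F), $\Gamma$ lies in a progression of at most $3\gamma/2+1$ terms, with difference $v$, say. As $0\in\Gamma$, we have $\Gamma_0\subset\Gamma\subset\mathbb Zv$, which proves (i). As $\Gamma$ meets $\Omega$, we may choose the sign of $v$ so that $v=qb$.

For $1\le h\le\gamma/2$, the sets $\Gamma$ and $\Gamma+hv$ lie in a progression of at most $2\gamma+1<2|\Gamma|$ terms. They must intersect, so $|hv|_*\le C/M$. Thus for every $\theta\in B$, the numbers $h\,v\cdot\theta$ with $1\le h\le\gamma/2$ are all within $\xi=C/M<1/4$ of an integer.

Let $s\le\xi$ be the distance from $v\cdot\theta$ to $\mathbb Z$. If $\gamma s/2>\xi$, the first multiple $hs$ exceeding $\xi$ would lie in $(\xi,2\xi]\subset(\xi,1/2)$, a contradiction. Hence $s\le2\xi/\gamma\le C/n$, by (A.7). Since $E_{ij}-E_{ij}\subset B$, this proves (ii). □

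### An exact bound for a cluster

Put $t_{ij}=n\mu_{ij}$, so that $0\le t_{ij}\le C$ by Lemma 3(ii). For $k\in\Omega$ define

$$u_k=\sum_{i\in\mathcal C}p_i(k),\qquad y_k=\begin{cases}\min\{h/n,\ 2/M\},&k=hv,\ h\in\mathbb N,\\[2pt] 2/M,&k\notin\mathbb Zv.\end{cases}$$

For $0\le s\le1$, at most $ns/M$ frequencies have $y_k\le s/M$. Since $u_k\le M$,

$$\frac1n\sum_{k:\,y_k\le s/M}u_k\le s.\tag{A.8}$$

In other words, under the probability weights $u_k/n$, the variable $My_k$ is stochastically at least as large as a uniform variable on $[0,1]$. In particular, $n^{-1}\sum_ku_ky_k^2\ge1/3M^2$.

By (A.3) and the bounds $y_k\le2/M$ and $\Delta_{ij}\le C/M$, replacing $u_k/n$ by $a_i(k)a_j(k)$ changes this sum by at most $C/M^3$. Therefore, for all $i,j$, including $i=j$,

$$\sum_ka_i(k)a_j(k)\,y_k^2\ge\frac1{4M^2}.\tag{A.9}$$

**LEMMA 4.** *If $t=t_{ij}>0$, then*

$$c_{ij}\ge\mu_{ij}\Big[\Delta_{ij}^2+2\sum_ka_i(k)a_j(k)\lambda(y_kt)\Big].\tag{A.10}$$

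*Equality implies that, for every $k$,*

$$z_i(k)\overline{z_j(k)}\int_{E_{ij}}e(k\cdot\theta)\,d\mu=a_i(k)a_j(k)\,\mu_{ij}\,\big(1-\lambda(y_kt)\big).\tag{A.11}$$

*Proof.* For a set $F$ of positive measure, put

$$\ell_k(F)=1-\frac1{\mu(F)}\left|\int_Fe(k\cdot\theta)\,d\mu\right|=\min_\varphi\frac1{\mu(F)}\int_F\big(1-\cos2\pi(k\cdot\theta-\varphi)\big)\,d\mu .\tag{A.12}$$

Write $E=E_{ij}$. Expanding the square in $c_{ij}$ frequency by frequency gives

$$c_{ij}\ge\mu_{ij}\Big[\Delta_{ij}^2+2\sum_ka_i(k)a_j(k)\ell_k(E)\Big].\tag{A.13}$$

Let $F$ be a subset of the strip containing $E$, and let $k=hv$. The image of $\mu|_F$ under $\theta\mapsto k\cdot\theta$ has density at most $\lceil h\eta\rceil/h$. If $h\eta\le1$, this is $1/h$. Otherwise it is at most $2\eta\le M/2n$. In both cases it is at most $1/ny_k$, and (R) gives

$$\ell_k(F)\ge\lambda\big(y_k\,n\mu(F)\big),\qquad k\in\Omega\cap\mathbb Zv.\tag{A.14}$$

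The argument of $\lambda$ here is at most $C/M$.

If $\ell_k(E)\ge\lambda(y_kt)$ also holds for all $k\in\Omega\setminus\mathbb Zv$, then (A.10) follows term by term, and equality forces (A.11). We show that in the remaining case (A.10) holds strictly.

Suppose, then, that some $k_0\notin\mathbb Zv$ has $\ell_{k_0}(E)<\lambda(y_{k_0}t)\le1/20$. Let $\varphi$ attain the minimum in (A.12) for $k_0$ and $E$. Let $E'$ be the part of $E$ on which $k_0\cdot\theta$ is at distance less than $1/6$ from $\varphi$. The integrand is at least $1/2$ on $E\setminus E'$, so $\mu(E')\ge0.9\,\mu(E)$.

The annihilator of the subgroup $\{\theta:v\cdot\theta\in\mathbb Z\}$ is $\mathbb Zv$. Hence $k_0$ maps this subgroup onto a non-trivial subgroup of the circle, and any such subgroup meets $[1/3,2/3]$. Choose $\theta_0$ with

$$v\cdot\theta_0\in\mathbb Z,\qquad k_0\cdot\theta_0\in[1/3,2/3]\pmod1.$$

The sets $E'$ and $E'+\theta_0$ are disjoint, and their union $F$ lies in the same strip as $E$. For $k\in\Omega\cap\mathbb Zv$ we have $\ell_k(F)=\ell_k(E')$. By (A.12), (A.14) and the convexity of $\lambda$,

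$$\ell_k(E)\ge0.9\,\ell_k(F)\ge0.9\,\lambda(1.8\,y_kt)\ge1.5\,\lambda(y_kt).\tag{A.15}$$

By Lemma 3(i) and the Cauchy–Schwarz inequality, frequencies outside $\mathbb Zv$ contribute at most $0.04/M^2$ to (A.9). Those inside contribute at least $0.21/M^2$. Using (A.1),

$$\sum_{k\notin\mathbb Zv}a_i(k)a_j(k)\lambda(y_kt)\le\frac{0.07\,t^2}{M^2},\qquad\sum_{k\in\mathbb Zv}a_i(k)a_j(k)\lambda(y_kt)\ge\frac{0.33\,t^2}{M^2}.$$

The surplus supplied by (A.15) is at least half the second sum, which exceeds the whole of the first. So (A.13) implies (A.10) with strict inequality. □

**LEMMA 5.** *We have*

$$\sum_{i\in\mathcal C}\varepsilon_i\ge2\sum_ku_k\lambda(y_k).\tag{A.16}$$

*Equality implies that $t_{ij}=1$, $\Delta_{ij}=0$ and (A.11) holds, for all $i,j\in\mathcal C$.*

*Proof.* Let

$$g_k(t)=t\lambda(y_kt)=t-\frac{\sin\pi y_kt}{\pi y_k}.$$

For $0\le t\le C$ we have $g_k(t)\le t/2$ and $g_k''(t)=\pi y_k\sin(\pi y_kt)\ge2\pi y_k^2t$. Since $\int_1^t(t-s)s\,ds=(t-1)^2(t+2)/6$, Taylor's formula gives

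$$g_k(t)\ge g_k(1)+g_k'(1)(t-1)+2y_k^2(t-1)^2.\tag{A.17}$$

Define

$$P_i=\sum_kp_i(k)\lambda(y_k),\qquad S_i=\sum_kp_i(k)g_k'(1).$$

As $0\le g_k'(1)=1-\cos\pi y_k\le20/M^2$, (A.3) gives

$$S_i\le\frac{20}{M^2},\qquad|S_i-S_j|\le\frac{40\Delta_{ij}}{M^2}.\tag{A.18}$$

Abbreviate $t=t_{ij}$ and $\Delta=\Delta_{ij}$. Substituting $2a_ia_j=p_i+p_j-(a_i-a_j)^2$ in (A.10), we find

$$nc_{ij}\ge\tfrac12t\Delta^2+\sum_k\big(p_i(k)+p_j(k)\big)g_k(t).$$

This also holds when $t=0$. Now apply (A.17), (A.18) and the diagonal case of (A.9):

$$nc_{ij}\ge P_i+P_j+2S_i(t-1)+Q_{ij},\tag{A.19}$$

$$Q_{ij}=\frac{t\Delta^2}2-\frac{40\Delta|t-1|}{M^2}+\frac{(t-1)^2}{M^2}.$$

If $|t-1|\ge1/2$, then $Q_{ij}>0$, because $40\Delta\le C/M<1/2$. If $|t-1|<1/2$, the first term of $Q_{ij}$ is at least $\Delta^2/4$, and the resulting quadratic form in $\Delta$ and $|t-1|$ is positive definite for $M>40$. So $Q_{ij}\ge0$, with equality only when $t=1$ and $\Delta=0$.

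Every $j$ with $\mu_{ij}>0$ belongs to the cluster, so $\sum_{j\in\mathcal C}(t_{ij}-1)=-nr_i$. Summing (A.19) over $i$ and $j$ and using (A.4), we obtain

$$\sum_{i\in\mathcal C}\varepsilon_i\ge2\sum_iP_i+\sum_i(\tau-2S_i)r_i+\frac1n\sum_{i,j}Q_{ij}.$$

The first term is the right side of (A.16). The others are non-negative, since $\tau=50/M^2$. Equality requires all $Q_{ij}$ to vanish and every use of (A.10) to be an equality. □

### Comparison with the columnar error

Assign to each frequency the weight

$$w(hb)=2\lambda\!\left(\frac h{Mm_b}\right)\le\frac{\pi^2}{3M^2}.$$

By (3) and (6), summing over the whole of a balanced network gives

$$\sum_{i=1}^N\sum_kp_i(k)w(k)=\varepsilon^*.\tag{A.20}$$

**LEMMA 6.** *Let $J=\sum_{k\notin\mathbb Zv}u_k$. Then*

$$2\sum_ku_k\lambda(y_k)\ge\sum_ku_kw(k)+\frac J{M^2}.\tag{A.21}$$

*If $J=0$ and equality holds, then $n=Mm_b/q$.*

*Proof.* At most $m_b/q$ multiples of $v=qb$ lie in $\Omega$, so $n-J\le Mm_b/q$.

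For $k=hv\in\Omega$, put $x_k=hq/(Mm_b)\le1/M$. Then $w(k)=2\lambda(x_k)$, and the preceding inequality gives $y_k\ge x_k(1-J/n)$. By (A.1),

$$2\lambda(y_k)\ge w(k)-\frac{2\pi^2}{3M^2}\,\frac Jn .$$

These frequencies have total mass at most $n$, so their combined deficit is at most $2\pi^2J/3M^2$.

For $k\notin\mathbb Zv$, (A.1) gives

$$2\lambda(y_k)-w(k)\ge\frac{12.8-\pi^2/3}{M^2}.$$

The net surplus is at least $(12.8-\pi^2)J/M^2\ge J/M^2$, which proves (A.21).

If $J=0$ and $n<Mm_b/q$, then $y_k>x_k$ whenever $u_k>0$, and the inequality is strict. □

### Completion of the proof

*Proof of Theorem 1.* In a cluster containing a good unit, $\sum_{i\in\mathcal C}\omega_i\le J$. Lemmas 5 and 6 therefore give

$$\sum_{i\in\mathcal C}\varepsilon_i\ge\sum_{i\in\mathcal C}\Big[\sum_kp_i(k)w(k)+\frac{\omega_i}{M^2}\Big].\tag{A.22}$$

A cluster consisting of one bad unit satisfies (A.22) strictly, since its error exceeds $50/M^2$. Summing over clusters and using (A.20) proves (7). Columnar networks have error at most $\varepsilon^*$ by Section 3.1, so they attain the minimum.

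Conversely, suppose that $\varepsilon(X)=\varepsilon^*$. Then every cluster contains a good unit, has $J=0$, and gives equality in Lemmas 5 and 6.

Fix $b\in\mathcal B$. Some cluster carries energy at the primitive frequency $b$, and since $J=0$ it has $v=b$. By Lemma 6 it has $n=Mm_b$ units. It must then have $u_{hb}=M$ for all $h\le m_b$, so no other cluster has energy at this orientation. As all $\Delta_{ij}$ vanish, each of its units has amplitude $m_b^{-1/2}$ at every harmonic of $b$.

Fix a unit $i$ of this cluster. For each $j$ in the cluster, the image of $\mu|_{E_{ij}}$ under $\theta\mapsto b\cdot\theta$ has mass $1/n$ and density at most 1. By (A.11) with $k=b$, it attains equality in (R). It is therefore Lebesgue measure on an arc of length $1/n$, with midpoint $\xi_j$, say. Using (A.11) again, with $k=hb$, we get

$$z_j(hb)=z_i(hb)\,e(h\xi_j),\qquad1\le h\le m_b.$$

As $j$ varies, the sets $E_{ij}$ partition the torus up to a null set. The $n$ arcs consequently tile the circle, and their midpoints are equally spaced. The cluster is thus a column of the form (4). This holds for every $b$, so $X$ is columnar. □

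*Proof of the Corollary.* Lemmas 1–5 use only the upper bound $\sum_ip_i(k)\le M$. By (A.8) and (A.16), the mean error in any cluster containing a good unit is at least $2\int_0^1\lambda(s/M)\,ds$. A bad unit has a larger error. This proves (8).

For a single column with $m$ harmonics, the error per unit is $(2/m)\sum_{h\le m}\lambda(h/Mm)$. This tends to the right side of (8) as $m\to\infty$. □

**Note.** The constant $M_0$ is effectively computable, but the value produced by this proof is astronomically large, mainly because of the choice of scale in Lemma 3. Section 3.4.3 shows that $M_0>2$. We do not know whether columnar networks are exactly optimal for every $M\ge3$. Below $M_0$, what has been proved for them is the approximate optimality of Theorem 2 and the local attraction of Theorem 3.
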